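# A Short Proof that Triage Is Minimax Optimal under Recommendation-Dependent Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who is penalized for mistakes made against algorithmic advice may follow that advice too often. McLaughlin and Spiess (2022) show that a designer who only has data on unassisted decisions minimizes worst-case loss by triage: recommend an action where it beats the unassisted human, and stay silent elsewhere. Their proof solves a more general design problem in the limit of infinite penalties. We give a direct proof from the fact that there are only four ways to turn one binary decision into another. It takes no limits, drops one of the theorem's two assumptions, and weakens the other. It also shows that knowing the penalties or sending richer messages would not improve the guarantee. A short additional argument recovers the more general result as well.

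## 1 Introduction

Advice from an algorithm can change what a decision-maker stands to lose. A judge who releases a defendant against a recommendation to detain may face more blame for a subsequent crime than a judge who received no recommendation. The designer of the algorithm then has to decide when advice is worth giving, often without knowing the size of this penalty or what else the judge observes.

McLaughlin and Spiess (2022, Proposition 7) solve this problem for a designer who has data on outcomes, machine features, and unassisted human decisions. For each value of the features, their algorithm compares three options: the risky action, the safe action, and the human's own decision. It recommends an action if that action does strictly better than the human, and otherwise recommends nothing. Their main result is that this triage algorithm is minimax optimal. In this article, we give a simpler proof.

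The guarantee that triage provides is easy to establish, and the work lies in showing that no algorithm guarantees more. The original proof, which is the only one we know, first solves a more general problem with two competing triage algorithms (their Proposition C.1). It sends both penalties to infinity in the decision-maker's posterior thresholds and passes to the limit by monotone convergence. It then minimizes jointly over the algorithm and the response to silence, rules out constant responses, and solves the two remaining problems pointwise. A further argument shows that the first triage algorithm beats the second.

We replace these steps by conditioning on the machine features. Suppose that the human knows nothing beyond what their unassisted decision reveals. Once the features are fixed, so is the message. The human can then only act riskily, act safely, keep their decision, or reverse it. By assumption, reversal is never the only best option, and triage already picks the best of the other three. Hence no algorithm can do better.

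This argument never asks how the human responds to a message. As a result, it proves more than the original theorem. It applies at every fixed level of the penalties and to arbitrary messages. It also covers the running example of McLaughlin and Spiess (2022), in which the original hypotheses can both fail.

We build on several earlier ideas. The upper bound and the least favorable distribution below are those of McLaughlin and Spiess (2022). They also list the four responses, though only for the neutral message, and they use a fully informed benchmark in a different problem with unobserved outcomes (their Proposition 9). Our contribution is to apply the list at each value of the features, where it gives the entire lower bound. Triage by comparing conditional losses goes back at least to Raghu et al. (2019) and Okati, De, and Gomez-Rodriguez (2021), and McLaughlin and Spiess (2024) derive related robust algorithms in a potential-outcomes model. Replacing a signal by the action it induces is standard in information design (Bergemann and Morris, 2016), and Guo and Spiess (2026) show that the absence of private information is the worst case in a model of feature highlighting. Optimal rules based on machine information together with a human decision appear as superoptimal regimes in Stensrud, Laurendeau, and Sarvet (2024) and as a rational benchmark in Guo et al. (2024). None of these results is needed as an input to our proofs.

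Section 2 sets up the model, and Section 3 presents the main result. Section 4 extends the analysis to cases in which reversing the human's decision can help, and Section 5 concludes. All proofs are in Appendix A.

## 2 A Model of Recommendations from Limited Data

We use the model of McLaughlin and Spiess (2022). An instance has an outcome $Y\in\{\text{good},\text{bad}\}$, machine features $X_m$, and a human signal $X_h$, with joint distribution $\mathrm P$. A designer (the principal) chooses an algorithm $f$ that sends the recommendation

$$R=f(X_m)\in\mathcal R=\{\text{risky},\text{neutral},\text{safe}\}.$$

A human (the agent) sees $R$ and $X_h$ and takes an action $A\in\{\text{risky},\text{safe}\}$. All maps are measurable.

For costs $c_I,c_{II}>0$, the principal's loss is

$$\ell(y,a)=c_I\,\mathbf 1(y=\text{good},\,a=\text{safe})+c_{II}\,\mathbf 1(y=\text{bad},\,a=\text{risky}).$$

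The agent also pays a penalty $\Delta_I\ge0$ or $\Delta_{II}\ge0$ for a mistake that contradicts the recommendation:

$$
\begin{aligned}
\ell^*(y,a,r)=\ell(y,a)&+\Delta_I\,\mathbf 1(y=\text{good},\,a=\text{safe},\,r=\text{risky})\\
&+\Delta_{II}\,\mathbf 1(y=\text{bad},\,a=\text{risky},\,r=\text{safe}).
\end{aligned}
$$

Knowing $\mathrm P$ and $f$, the agent chooses the function $A$ of $(R,X_h)$ that minimizes $\mathrm E[\ell^*(Y,A,R)]$, with ties broken in any fixed way. Without assistance, the agent takes the baseline decision $A_0$, where

$$A_0=\text{risky}\quad\Longleftrightarrow\quad \mathrm P(Y=\text{bad}\mid X_h)\le p^*=\frac{c_I}{c_I+c_{II}}.\tag{1}$$

We write $A_0^\dagger$ for the opposite of $A_0$.

The principal knows only the distribution $\overline{\mathrm P}$ of $(Y,X_m,A_0)$. Let $\mathcal P(\overline{\mathrm P})$ be the set of distributions of $(Y,X_m,X_h)$, with any signal space for $X_h$, that generate $\overline{\mathrm P}$ through (1). This set is nonempty because it contains the true distribution. An algorithm is *minimax optimal* if it minimizes the worst-case loss

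$$W(f)=\sup_{\mathrm P\in\mathcal P(\overline{\mathrm P}),\ \Delta_I,\Delta_{II}\ge0}\mathrm E[\ell(Y,A)].$$

## 3 Minimax Optimality of Triage

Four decision rules depend on the baseline decision alone: $\text{risky}$, $\text{safe}$, $A_0$, and $A_0^\dagger$. For each such rule $D$, the principal can compute the conditional loss

$$\lambda(D)=\overline{\mathrm E}[\ell(Y,D)\mid X_m].$$

The *triage algorithm* $\overline f$ takes the constant action with the smaller $\lambda$, choosing risky in a tie. It recommends this action if its conditional loss is strictly below $\lambda(A_0)$, and is neutral otherwise. Following these recommendations, and keeping $A_0$ when there is none, yields the expected loss

$$L=\overline{\mathrm E}\big[\min\{\lambda(\text{risky}),\lambda(\text{safe}),\lambda(A_0)\}\big].$$

Our only assumption is that the fourth rule would add nothing to this minimum.

**Assumption 1 (No gain from reversal).** Almost surely, $\lambda(A_0^\dagger)\ge\min\{\lambda(\text{risky}),\lambda(\text{safe}),\lambda(A_0)\}$.

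**Proposition 1 (Minimax optimality of triage).** *Fix any $\Delta_I,\Delta_{II}\ge0$.*

1. *The algorithm $\overline f$ achieves $\mathrm E[\ell(Y,A)]\le L$ for every $\mathrm P\in\mathcal P(\overline{\mathrm P})$.*
2. *Under Assumption 1, there is a distribution $\mathrm P^*\in\mathcal P(\overline{\mathrm P})$, not depending on the penalties, for which every algorithm has $\mathrm E^*[\ell(Y,A)]\ge L$.*

*Hence, under Assumption 1, $\overline f$ is minimax optimal and $W(\overline f)=L$.*

Proposition 7 of McLaughlin and Spiess (2022) states that $\overline f$ is minimax optimal provided that, almost surely,

$$\lambda(A_0)\le\lambda(A_0^\dagger)\qquad\text{and}\qquad 0<\overline{\mathrm P}(Y=\text{bad}\mid X_m,A_0)<1.\tag{2}$$

The first condition implies Assumption 1, and we do not use the second. Proposition 1 therefore contains their theorem. Its first part also gives their complementarity result (Proposition 8), since $L$ is at most the human-only loss $\overline{\mathrm E}[\lambda(A_0)]$ and at most the machine-only loss $\overline{\mathrm E}[\min\{\lambda(\text{risky}),\lambda(\text{safe})\}]$.

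Because the penalties are fixed in the proposition, triage would remain minimax optimal if the principal learned them. The restriction to three messages is not costly either.

**Remark 1 (Richer messages).** Under Assumption 1, the lower bound $L$ holds for any set of messages and any preferences of the agent. If Assumption 1 fails, then disclosing $X_m$ to an agent who faces no penalties guarantees a loss strictly below $L$.

To compare our assumption with the original one, note that $A_0$ and $A_0^\dagger$ always take opposite actions, so that

$$\lambda(A_0)+\lambda(A_0^\dagger)=\lambda(\text{risky})+\lambda(\text{safe}).\tag{3}$$

The first condition in (2) thus asks the human to do at least as well as a coin flip at almost every value of $X_m$. For Assumption 1, it is enough that the human does at least as well as the *worse* constant action. This difference matters in the running example of McLaughlin and Spiess (2022).

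**Example 1 (Independent uniform signals).** Let $X_h,X_m$ be independent and uniform on $[0,1]$, with $Y=\text{bad}$ exactly when $X_h+X_m\ge1$. Normalize $c_I=p$ and $c_{II}=1-p$, so that $A_0=\text{risky}$ exactly when $X_h\le p$. At $X_m=x$,

$$
\begin{gathered}
\lambda(\text{risky})=(1-p)x,\qquad \lambda(\text{safe})=p(1-x),\\
\lambda(A_0)=\max\{p(1-p-x),\ (1-p)(x-1+p)\}.
\end{gathered}
$$

The second condition in (2) fails, because $x<1-p$ and $A_0=\text{risky}$ together imply a good outcome. The first can fail too. For $p=0.4$ and $x<0.08$, we have $\lambda(A_0)=0.24-0.4x>0.16+0.6x=\lambda(A_0^\dagger)$.

However, the two terms in the maximum are at most $\lambda(\text{safe})$ and $\lambda(\text{risky})$, respectively. By (3), Assumption 1 holds for every $p\in(0,1)$. It is therefore minimax optimal to recommend risky for $x<p(1-p)$, safe for $x>1-p(1-p)$, and nothing in between. This confirms the solution that McLaughlin and Spiess report for the example.

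## 4 Extension to Reversed Baseline Decisions

Proposition 1 does not rely on anything in this section. Here we drop Assumption 1 and recover the more general theorem from which the original proof starts.

A *plan* is a map $a:\mathcal R\times\{\text{risky},\text{safe}\}\to\{\text{risky},\text{safe}\}$, which prescribes the decision $a(R,A_0)$. We call a plan *blameless* for $f$ if, under $\overline{\mathrm P}$, it has probability zero of making a mistake that contradicts the recommendation. Any plan that obeys all non-neutral recommendations is blameless. These plans determine the worst-case loss of every algorithm, without any assumption on the data.

**Proposition 2 (Worst-case loss of any algorithm).** *For every algorithm $f$,*

$$W(f)=\min_{a\text{ blameless for }f}\ \overline{\mathrm E}\big[\ell\big(Y,a(f(X_m),A_0)\big)\big].$$

The idea is the familiar one of an exact penalty. There are only finitely many plans, so a large finite penalty rules out all those that are not blameless.

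Now define $\overline f^\dagger$ and $L^\dagger$ in the same way as $\overline f$ and $L$, with $A_0^\dagger$ in place of $A_0$. Let $\overline f^*=\overline f$ if $L\le L^\dagger$, and $\overline f^*=\overline f^\dagger$ otherwise.

**Proposition 3 (Minimax triage with reversal).** *Suppose that $0<\overline{\mathrm P}(Y=\text{bad}\mid X_m,A_0)<1$ almost surely. Then $\overline f^*$ is minimax optimal and $W(\overline f^*)=\min\{L,L^\dagger\}$.*

This is Proposition C.1 of McLaughlin and Spiess (2022). When outcomes are never certain, a blameless plan must obey. Only the neutral message leaves room to use the baseline decision, and a single message cannot mean both "keep" and "reverse."

Each of the two conditions in (2) thus suffices on its own for a triage algorithm to be minimax optimal. They cannot both be dropped.

**Example 2 (Certain outcomes).** Let $c_I=c_{II}=1$, and let $X_m$ equal $1,2,3$ with probabilities $3/5,1/5,1/5$. Let $X_h=A_0$ be an independent fair coin. The decision $A_0$ is always correct when $X_m=1$ and always wrong when $X_m=2$, while the outcome is always good when $X_m=3$. This is consistent with (1), since a bad outcome has probability $1/5$ given $A_0=\text{risky}$ and $3/5$ given $A_0=\text{safe}$.

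Here $L=1/10$ and $L^\dagger=3/10$, so $\overline f^*=\overline f$ sends neutral, risky, risky at $X_m=1,2,3$. Because of the instances with $X_m=3$, a blameless plan must obey the risky recommendation. Proposition 2 then gives $W(\overline f^*)=1/10$. If the algorithm instead sends neutral, safe, risky, the agent can avoid all mistakes by responding with $A_0$, $A_0^\dagger$, and risky. That algorithm has worst-case loss zero.

## 5 Conclusion

Triage is minimax optimal because the data cannot rule out a human whose only information is their own baseline decision. Unless reversing that decision is useful, triage already does as well with this human as any use of the combined information could. The form of the penalties matters only for the guarantee, where it ensures that obeying a recommendation and acting without one are both free of extra cost.

We have kept the binary actions and fully observed outcomes of the original theorem. With more actions, there are many more ways to revise a baseline decision. It would be useful to know which conditions on the data then make keeping the decision or replacing it by a constant sufficient.

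## A Proofs

**Proof of Proposition 1.** *Upper bound.* Let $R=\overline f(X_m)$. Set $B=A_0$ if $R=\text{neutral}$ and $B=R$ otherwise. The decision $B$ is available to the agent and never incurs a penalty, so

$$\mathrm E[\ell(Y,A)]\le\mathrm E[\ell^*(Y,A,R)]\le\mathrm E[\ell^*(Y,B,R)]=\overline{\mathrm E}[\ell(Y,B)].\tag{A.1}$$

The right-hand side equals $L$ by the definition of $\overline f$.

*Lower bound.* Let $\mathrm P^*$ extend $\overline{\mathrm P}$ by setting $X_h=A_0$. Averaging (1) over each value of $A_0$ that has positive probability gives $\overline{\mathrm P}(Y=\text{bad}\mid A_0=\text{risky})\le p^*$ and $\overline{\mathrm P}(Y=\text{bad}\mid A_0=\text{safe})>p^*$. The baseline decision under $\mathrm P^*$ is therefore still $A_0$, so $\mathrm P^*\in\mathcal P(\overline{\mathrm P})$.

Under $\mathrm P^*$ and any algorithm $f$, the decision $A$ is a function of $(f(X_m),A_0)$. For each value of $X_m$, it is thus one of the four rules $\text{risky},\text{safe},A_0,A_0^\dagger$. By Assumption 1,

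$$\mathrm E^*[\ell(Y,A)\mid X_m]\ge\min\{\lambda(\text{risky}),\lambda(\text{safe}),\lambda(A_0)\}.$$

Taking expectations gives $\mathrm E^*[\ell(Y,A)]\ge L$. The two bounds together yield $W(\overline f)\le L\le W(f)$ for every $f$. ∎

**Proof of Remark 1.** The lower bound above uses only that $A$ is a function of $(X_m,A_0)$ under $\mathrm P^*$, which is true for any messages and preferences. For the converse, an agent who sees $X_m$ can pick the best of the four rules at each value of $X_m$. Without penalties, the expected loss is then at most the expected minimum of the four conditional losses. This is strictly below $L$ when Assumption 1 fails. ∎

**Proof of Proposition 2.** If $a$ is blameless, then $B=a(R,A_0)$ is available to the agent and almost surely incurs no penalty. So (A.1) holds for all $\mathrm P\in\mathcal P(\overline{\mathrm P})$ and all penalties, and $W(f)$ is at most the stated minimum.

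For the reverse inequality, take the distribution $\mathrm P^*$ constructed above, whose membership in $\mathcal P(\overline{\mathrm P})$ did not use Assumption 1. Under $\mathrm P^*$, the agent chooses among plans. Let $m(a)$ be the probability that plan $a$ makes a mistake that contradicts the recommendation. Choose $\Delta_I=\Delta_{II}=\Delta$ such that $\Delta\,m(a)>\max\{c_I,c_{II}\}$ for each of the finitely many plans with $m(a)>0$. A blameless plan costs the agent at most $\max\{c_I,c_{II}\}$, and every other plan costs more. The agent therefore chooses a blameless plan, and $W(f)$ is at least the stated minimum. ∎

**Proof of Proposition 3.** Obeying $\overline f$ and using $A_0$ after the neutral message is blameless and has loss $L$. Obeying $\overline f^\dagger$ and using $A_0^\dagger$ after the neutral message is blameless and has loss $L^\dagger$. By Proposition 2, $W(\overline f^*)\le\min\{L,L^\dagger\}$.

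Now take any algorithm $f$ and any plan that is blameless for it. Given $(X_m,A_0)$, either action is a mistake with positive probability, so the plan almost surely obeys every non-neutral recommendation. After the neutral message, it uses one fixed rule among the four. If this rule is not $A_0^\dagger$, then the plan's conditional loss given $X_m$ is almost surely one of $\lambda(\text{risky}),\lambda(\text{safe}),\lambda(A_0)$, so its expected loss is at least $L$. If the rule is $A_0^\dagger$, the same reasoning gives at least $L^\dagger$. By Proposition 2, $W(f)\ge\min\{L,L^\dagger\}$. ∎
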